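# The cost of unknown sampling fractions in causally interpretable meta-analysis: minimax rates for transporting inferences from many trials

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of a potential outcome mean in a target population from $m$ marginally randomized trials and a sample of target covariates, $n$ observations in all. The trials have comparable sizes and sample their underlying populations with comparable but unknown fractions. We assume the usual identifiability conditions, bounded outcomes, bounded covariate densities on $[0,1]^d$, and strong overlap of the collection of trials with the target. The outcome regression is $\beta$-Hölder, and the population odds of participating in some trial are $\alpha$-Hölder, with $\alpha+\beta>d/2$. No other smoothness is assumed. With known fractions, or one trial, the minimax root mean squared error is of order $n^{-1/2}$. We show that with unknown fractions and $2\le m\le n$ it is
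$$n^{-1/2}+n^{-\beta/d}(m/n)^{\min(\beta/d,\,1/4)},$$
up to factors $n^{o(1)}$. Thus, for $d/4<\beta<d/2$, root-$n$ estimation is lost when the number of trials passes $n^{4\beta/d-1+o(1)}$. For $\beta<d/4$ it is lost with two trials. The lower bound holds even if population participation is unrelated to the covariates and the relative fractions are known within any fixed factor greater than one.

## 1. Introduction

Dahabreh et al. (2023) proposed a doubly robust estimator for transporting inferences from a collection of randomized trials to a target population. They distinguished a *population sampling model* from a more realistic *biased sampling model*, in which each trial samples its underlying population with an unknown fraction. They showed that the target mean is identified under both models and that its influence function has the same form under both. Their convergence result places its conditions on the participation probability in the biased sample.

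With one trial, this distinction is harmless, because an unknown sampling fraction multiplies the odds of participation by a constant (see Dahabreh et al., 2021). With several trials, the odds in the sample also depend on how participants are allocated among the trials. A regularity assumption that is credible for the population may then fail for the data. We ask how far the guarantees can be extended when the assumption is made where it has a scientific meaning, in the population.

Efficiency theory for multiple sources (Li and Luedtke, 2023; Su et al., 2024) does not answer this question, because its estimators require accurate weights under the sampling law. For a single source, $\alpha+\beta\ge d/2$ is necessary for root-$n$ estimation (Robins et al., 2009), and strict inequality suffices without smoothness of the covariate density (Liu et al., 2017). That upper bound applies to several trials once one knows how to weight them. Multiply robust estimators (Han and Wang, 2013) protect against not knowing which of finitely many parametric models is correct. Liu et al. (2023) use U-statistics to falsify claims that the bias of a doubly robust estimator is small. We know of no earlier minimax result for an unknown weighting of a growing number of sources.

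Here we determine the minimax exponent for every number of trials. The main result is a lower bound, obtained by arranging groups of trials in a long chain along which information about the sampling fractions decays. A matching estimator selects trial weights using covariate data alone. The threshold $d/4$ is familiar from quadratic functionals and density testing (Ingster, 1987; Birgé and Massart, 1995; Tang and Yang, 2023). The dependence on $m$, and the construction that forces it, are to our knowledge new.

## 2. Data, sampling scheme, and causal estimand

Let $S\in\{1,\dots,m\}$ denote the trial, let $S=0$ denote the target population, and put $R=I(S\ne0)$. We have $n$ independent and identically distributed observations. Each records $S$ and covariates $X\in[0,1]^d$. When $R=1$, it also records a treatment $A$ and an outcome $Y\in[-1,1]$. Write $\pi_s=\Pr[S=s]$, and let $f_s$ be the density of $X$ given $S=s$.

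Let $p$ be the population law and $q$ the law of the data. Stratum $s$ is sampled with fraction $\varphi_s$, so $\pi_s\propto\varphi_s\,p(S=s)$, while $f_s$ is the same under both laws. Let $\lambda_s=p(S=s\mid R=1)$. The population odds of participation are proportional to $\sum_{s\ge1}\lambda_sf_s/f_0$. The odds in the data are
$$\frac{q(R=1\mid x)}{q(R=0\mid x)}=\frac{p(R=1\mid x)}{p(R=0\mid x)}\sum_{s=1}^m\frac{\varphi_s}{\varphi_0}\,p(S=s\mid x,R=1).\tag{1}$$
The sum in (1) is constant when the trials share one sampling fraction. Otherwise it can be as irregular as the allocation probabilities $p(S=s\mid x,R=1)$.

Fix a treatment $a$, and let $g(x)=E[Y\mid X=x,R=1,A=a]$. Under the identifiability conditions of Dahabreh et al. (2023), the potential outcome mean in the target population is
$$\psi=\int g f_0 .$$

## 3. Limits on estimation

### 3.1 Conditions

Let $\|\cdot\|_t$ be the Hölder norm of order $t$. Fix $\kappa\ge4$ and $\alpha,\beta>0$ with $\alpha+\beta>d/2$, and write $b=\beta/d$.

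*C1. Randomization and a common regression:* in each trial, $\Pr[A=a\mid X,S=s]$ is a constant $e_s$, and $E[Y\mid X,S=s,A=a]=g(X)$.

The second requirement follows from the identifiability conditions.

*C2. Comparable trials:* $\pi_0\ge1/\kappa$, and both $m\pi_se_s$ and $m\lambda_s$ lie in $[1/\kappa,\kappa]$ for every trial.

*C3. Overlap of the collection with the target:* $1/\kappa\le f_0\le\kappa$, each $f_s\le\kappa$, and $m^{-1}\sum_{s\ge1}f_s\ge1/\kappa$.

Individual trials may therefore exclude parts of the target population.

*C4. Smoothness:* $\|g\|_\beta\le\kappa$ and $\|\sum_{s\ge1}\lambda_sf_s/f_0\|_\alpha\le\kappa$.

Condition C4 restricts participation in the collection as a whole. It leaves the allocation among trials free.

Let $\mathcal P_m$ be the set of laws of the data that satisfy C1 through C4 for some probability vector $\lambda$. Define
$$\mathcal R_{n,m}=\inf_{\hat\psi}\sup_{\mathcal P_m}\{E(\hat\psi-\psi)^2\}^{1/2},\qquad r_{n,m}=n^{-b}(m/n)^{\min(b,1/4)} .$$
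Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$, or the law of the data.

### 3.2 A lower bound for all estimators

The lower bound holds in a favorable submodel. For $0<\omega\le1/2$, let $\mathcal P_m^\circ\subset\mathcal P_m$ consist of the laws with the following properties:

- $\pi_0=1/2$, $\pi_s=1/(2m)$, and each trial has two arms with 1:1 randomization.
- The outcome is binary, and its law given $(X,A)$ is the same in all trials.
- All covariate densities lie in $[1/2,2]$.
- $f_0=\sum_{s\ge1}\lambda_sf_s$ for some $\lambda$ with $|m\lambda_s-1|\le\omega$ for all $s$.

Every trial thus covers the whole target population. If $\lambda$ were known, the $\lambda$-weighted average of the trials' sample means under treatment $a$ would be root-$n$ consistent.

**Theorem 1 (Lower bound under unknown sampling fractions).** *For every $\eta>0$ and $0<\omega\le1/2$, there is $c>0$ such that, for all large $n$ and all $2\le m\le n$,*
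$$\inf_{\hat\psi}\sup_{\mathcal P_m^\circ}\{E(\hat\psi-\psi)^2\}^{1/2}\ge c\,(n^{-1/2}+n^{-\eta}r_{n,m}).$$

The proof is given in Appendix A. Its idea is as follows. The trials belong to hidden groups arranged on a path. The population shares of the groups are higher on one half of the path than on the other. One end group has a higher mean outcome than all the rest, and $\psi$ depends on which end it is. The covariates reveal a weak relation between neighboring groups. Identifying the end requires following these relations to the middle of the path, and too little information survives that many steps.

The other treatment has mean zero in this construction, so the bound also holds for the average treatment effect.

### 3.3 Estimators that ignore trial labels

With nuisance functions fitted to the pooled data, the estimator of Dahabreh et al. (2023) depends on $S$ only through $R$. All such estimators face a stronger limit. This is a single-source bound, which we include for comparison.

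**Theorem 2 (Lower bound without trial labels).** *If the infimum in Theorem 1 is restricted to estimators that depend on $S$ only through $R$, the bound holds with $n^{-b}$ in place of $r_{n,m}$.*

The proof is given in Appendix A.

## 4. Estimation

### 4.1 Proposed estimator

The cubes of *level* $j$ are the $k_j=2^{jd}$ dyadic cubes of side $2^{-j}$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $D$ on each of them. Let $\Pi_j$ be the $L^2(dx)$ projection onto $\mathcal V_j$, extended to signed measures through its kernel. On a given cube, $z(x)$ denotes a basis of these polynomials, orthonormal under the uniform distribution on the cube. Put $\tau=1/(\kappa^2\sup|z|^2)$.

Fix $\eta\in(0,1/4)$ with $(1-2\eta)(\alpha+\beta)\ge d/2$, and an integer $D\ge\max(\alpha,\beta,d/\eta)$. Choose levels $j_0$ (*coarse*), $j_1$ (*fine*), and $J$ with
$$k_{j_0}\asymp n^{1-2\eta},\qquad k_{j_1}\asymp n^{1-\eta},\qquad k_J\asymp n^2/m .$$
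For trial weights $w\in\mathcal W=[\kappa^{-2},\kappa^2]^m$, put
$$F_w=\sum_{s\ge1}w_s\pi_se_sf_s,$$
which lies between $\kappa^{-4}$ and $\kappa^4$. The weights $w_s^*=\lambda_s/(\pi_se_s)\propto1/(\varphi_se_s)$ belong to $\mathcal W$ and make $F_{w^*}/f_0$ smooth.

Split the data into four parts of size $\lfloor n/4\rfloor$. Call an observation *usable* if $R=1$ and $A=a$.

*Estimation with given weights.* In each fine cube, take the first $N=2\lfloor n/(16\kappa^2k_{j_1})\rfloor$ usable observations of part 3. Starting from $\vartheta_0=0$, compute
$$\vartheta_l=\vartheta_{l-1}+\tau w_{S_l}z(X_l)\{Y_l-z(X_l)^\top\vartheta_{l-1}\}.$$
On that cube, let $\hat g=z^\top\bar\vartheta$, where $\bar\vartheta$ is the average of the last $N/2$ iterates. This is averaged stochastic least squares (see Bach and Moulines, 2013). Let $\hat\psi_w$ be the average of $\hat g$ over the first $\lfloor n/(8\kappa)\rfloor$ target observations of part 4, truncated to $[-1,1]$.

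*Choice of weights.* Let $v_w$ be the $L^2(f_0)$ projection of $F_w/f_0$ onto $\mathcal V_{j_0}$, and let
$$h_w=F_w-v_wf_0 .$$
This is the part of the weighted trial density that is not a piecewise polynomial multiple of the target density. It is linear in $w$. We seek weights that make
$$B(w)=\sum_{j=j_1}^Jk_j^{-b}\|\Pi_jh_w\|_{L^2}$$
small.

Put $T=\lceil\log^2n\rceil$ and $M=\lfloor n/\log^4n\rfloor$, and take two disjoint batches of $M$ observations from part 1. For each usable observation $i$ in them, take $T+1$ previously unused target observations $X'_1,\dots,X'_{T+1}$ of part 2 from the coarse cube containing $X_i$. Define
$$W_i=\tau\sum_{t=0}^T\prod_{l=1}^t\{I-\tau z(X'_l)z(X'_l)^\top\},\qquad \nu_i=\delta_{X_i}-z(X_i)^\top W_iz(X'_{T+1})\,\delta_{X'_{T+1}} .$$
The matrix $W_i$ is a nearly unbiased estimator of an inverse Gram matrix, as in Agarwal et al. (2017). Let $\hat h_w$ and $\hat h'_w$ be the sums of $M^{-1}w_{S_i}\nu_i$ over the usable observations of the two batches. Let $\hat w$ minimize
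$$\hat B(w)=\sum_{j=j_1}^Jk_j^{-b}\,|\langle\Pi_j\hat h_w,\Pi_j\hat h'_w\rangle|^{1/2}$$
over $\mathcal W$. The proposed estimator is $\hat\psi_{\hat w}$. If any step runs out of observations, the estimate is set to zero.

### 4.2 Rates of convergence

**Theorem 3 (Upper bounds).** *For all large $n$, all $1\le m\le n$, and all laws in $\mathcal P_m$, the root mean squared error is at most:*

1. *$Cn^{-1/2}$ for $\hat\psi_w$, when $w\in\mathcal W$ is proportional to $w^*$;*
2. *$C(n^{-1/2}+n^{-(1-\eta)b})$ for $\hat\psi_w$ with $w=(1,\dots,1)$, which ignores trial labels;*
3. *$C(n^{-1/2}+n^{(3+b)\eta}r_{n,m})$ for $\hat\psi_{\hat w}$.*

The proof is given in Appendix B. Part 1 covers a single trial, and several trials with known sampling fractions and randomization probabilities. Its rate is that of Liu et al. (2017). Because $\eta$ can be arbitrarily small, part 3 matches Theorem 1.

**Corollary (Minimax exponent and the number of trials).** *Uniformly over $2\le m\le n$,*
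$$\mathcal R_{n,m}=n^{o(1)}(n^{-1/2}+r_{n,m}).$$
*Moreover, for each fixed $\varepsilon>0$ and $m$ in this range:*

1. *if $m\le n^{4b-1-\varepsilon}$, then $\mathcal R_{n,m}\asymp n^{-1/2}$;*
2. *if $m\ge n^{4b-1+\varepsilon}$, or if $b<1/4$, then $\mathcal R_{n,m}\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.*

To verify the last two statements, note that $r_{n,m}=n^{-1/2}(m/n^{4b-1})^{1/4}$ for $b\ge1/4$, and $r_{n,m}\ge n^{-2b}$ for $b<1/4$.

As an illustration, suppose that $g$ is Lipschitz and the population odds are sufficiently smooth. With three covariates, the threshold is about $n^{1/3}$ trials. With five covariates and two trials, the minimax exponent is $1/2$ when the fractions are known, $2/5$ when they are unknown, and $1/5$ when the trial labels are also discarded.

## 5. Discussion

Unknown sampling fractions leave the target mean identified and the form of its influence function unchanged, but they can change the attainable rate. This does not contradict Dahabreh et al. (2023), whose conditions concern the left-hand side of (1). It shows how far their conclusions can be extended when regularity is assumed only for the population. For $\beta>d/2$, where the class of regressions is Donsker, the rate is unaffected. For $\beta<d/2$, trial labels become valuable. With a fixed number of trials they raise the exponent from $\beta/d$ to $\min(1/2,2\beta/d)$. That gain vanishes as $m$ approaches $n$.

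Several questions remain open. We have not determined the factor $n^{o(1)}$, the behavior exactly at the threshold, or the best asymptotic variance. The estimator uses $\beta$ and $\kappa$, and we have not studied its computation or finite sample performance. Finally, the lower bound uses irregular allocation probabilities and an irregular target density. Smoothness of either may reduce the cost.

## Appendix A. Proofs of Theorems 1 and 2

The term $n^{-1/2}$ follows from the usual two-point argument, with uniform densities and $g\equiv\pm n^{-1/2}$. We prove the remaining terms. It suffices to obtain them with a factor $n^{-C\eta}$ for each $\eta\in(0,1)$.

### A.1 A family of priors

We combine random bumps (Robins et al., 2009) with moment matching (Lepski et al., 1999; for causal functionals, Zeng et al., 2024).

Partition $[0,1]^d$ into $k$ congruent cubes. Cut each cube along its first coordinate into three slabs holding $1/4$, $1/4$, and $1/2$ of its volume. Let $\chi$ equal $1$, $-1$, and $0$ on them, respectively. An observation is *active* if $\chi\neq0$.

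On each cube, let $K$ be a rescaled copy of one fixed nonzero smooth function with values in $[0,1]$, supported inside the slab $\chi=1$. Then $\bar K=\int K>0$ does not depend on $k$. Let $\delta=ck^{-b}$, with $c$ small enough that $\pm\delta K$ has $\beta$-Hölder norm at most one for every choice of signs on the cubes.

Fix an integer $T\ge1$, and let $\varrho$ be uniform on $[3/4,5/4]$. The functions $\varrho,\dots,\varrho^T$ are linearly independent. Hence there is a polynomial $\phi$, bounded by one in absolute value on this interval, such that
$$E[\varrho\,\phi(\varrho)]>0,\qquad E[\varrho^t\phi(\varrho)]=0\quad(2\le t\le T).\tag{2}$$

Draw a fair sign $\theta$. Independently for each cube, draw $\varrho$, an independent *type* $\zeta$, and a sign $\iota$ with
$$E[\iota\mid\theta,\varrho,\zeta]=\phi(\varrho)\mu_\theta(\zeta).$$
On that cube, set
$$f_0=\begin{cases}\varrho,&\chi\ne0,\\2-\varrho,&\chi=0,\end{cases}\qquad f_s=f_0\{1+\epsilon\chi\Delta_s(\zeta)\},\qquad g=\iota\delta K .$$
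Here $0<\epsilon\le1/4$, $|\mu_\theta|\le1$, $|\Delta_s|\le1$, $E_\zeta\Delta_s=0$, and $\Delta_0=0$. These quantities are specified below. Outcomes are $\pm1$, with mean $g$ under treatment $a$ and mean zero otherwise.

Every cube has probability $1/k$ under every density. The law belongs to $\mathcal P_m^\circ$ provided that, for some probability vector $\lambda$,
$$\sum_{s\ge1}\lambda_s\Delta_s(\zeta)=0\ \text{ for all }\zeta,\qquad\max_s|m\lambda_s-1|\le\omega.\tag{3}$$

We have $\psi=\delta\bar Kk^{-1}\sum_{\rm cubes}\varrho\iota$. Given $\theta$, its mean is $\delta\bar K\,E[\varrho\phi]\,E\mu_\theta$, and its standard deviation is at most $2\delta k^{-1/2}$. In each application below, $|E\mu_{+}-E\mu_{-}|\ge c\epsilon$ and $\epsilon^2k\to\infty$. By Chebyshev's inequality, the distance from $\psi$ to its conditional mean is then, with probability tending to one, less than a quarter of the gap between the two conditional means.

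Any estimator of $\psi$ gives a test of $\theta$, by choosing the nearer mean. We obtain the following reduction.

> If (3) holds with probability tending to one, and every test of $\theta$ errs with probability at least $1/4$, then the minimax root mean squared error is at least $c\epsilon k^{-b}$.

Let $\mathcal D$ record, for every observation, $S$, the treatment if observed, the cube, and whether the observation is active.

**Lemma A.** *The law of $\mathcal D$ does not depend on $(\theta,\Delta)$. Given $(\mathcal D,\theta,\Delta)$, the cubes are independent. Consider a cube with at most $T$ observations, of which $t$ are active.*

1. *If $t\le1$, the conditional law of its data depends on $(\theta,\Delta)$ only through*
$$d_s=E_\zeta[\mu_\theta(\zeta)\{1+\epsilon\Delta_s(\zeta)\}],$$
*where $s$ is the trial of the active observation, if there is one.*
2. *If $t\ge2$, then, given $\zeta$ as well, the active slab indicators $\chi_i$ are independent with probabilities $\{1+\epsilon\chi_i\Delta_{S_i}(\zeta)\}/2$. The rest of its data are generated from them by a randomization not involving $(\theta,\zeta,\Delta)$.*

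*Proof.* Cube membership is uniform. Given the cube, an observation is active with probability $\varrho/2$. This proves the first two assertions, and shows that $\zeta$ keeps its prior law given $\mathcal D$.

If the cube has $t'$ inactive observations, then
$$E[\iota\mid\mathcal D,\theta,\zeta]=\phi_{t,t'}\,\mu_\theta(\zeta),\qquad\phi_{t,t'}=\frac{E[\varrho^t(2-\varrho)^{t'}\phi(\varrho)]}{E[\varrho^t(2-\varrho)^{t'}]} .$$
Given $\mathcal D$, the remaining data depend on the cube's parameters only through $(\zeta,\iota)$. When $t\ge2$, (2) gives $\phi_{t,t'}=0$. Thus $\iota$ is a fair sign independent of $(\theta,\zeta)$, which proves part 2.

Inactive observations have uniform positions and fair outcomes. A lone active observation has a uniform position in the active slabs, because $E_\zeta\Delta_s=0$. If it received treatment $a$, its outcome has conditional mean $\delta K(X)\phi_{1,t'}d_s$, because $\chi=1$ wherever $K\ne0$. This proves part 1. ∎

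The probability that some cube holds more than $T$ observations is at most
$$k\binom n{T+1}k^{-T-1}\le n(n/k)^T.\tag{4}$$

### A.2 Few trials

Suppose $2\le m<n^\eta$. If $b\ge1/4$, then $r_{n,m}\le n^{-1/2+\eta/4}$, and the two-point bound suffices.

If $b<1/4$, take $T=1$, $\epsilon=1/4$, and $k\asymp n^2$ with $k\ge8n^2$. Split the trials into groups $G_+$ and $G_-$ with $u=|G_+|/m\in[1/2,2/3]$. Put $u_\theta=u+\theta\omega/3$. Let the type be a fair sign $\xi$, and set
$$\Delta_s=\xi\{I(s\in G_+)-u_\theta\},\qquad\mu_\theta=(\xi+\epsilon u_\theta)/2 .$$
Condition (3) holds when total weight $u_\theta$ is spread equally over $G_+$, and $1-u_\theta$ over $G_-$. Also, $E\mu_\theta=\epsilon u_\theta/2$.

Here $d_s=\epsilon I(s\in G_+)/2$ does not depend on $\theta$. By Lemma A and (4), the laws of the data under the two values of $\theta$ are within $1/8$ in total variation. The reduction gives the bound $cn^{-2b}\ge cn^{-\eta}r_{n,m}$.

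### A.3 Many trials

Suppose $n^\eta\le m\le n$. Fix integers $T>1/\eta$ and $L>1+1/\eta$. With $\epsilon_0$ a small constant, choose $k\ge n^{1+\eta}$ and $\epsilon$ as follows:
$$\begin{aligned}k&\asymp n^{1+\eta},&\epsilon&=\epsilon_0(m/n)^{1/4}&&\text{if }b\ge1/4;\\k&\asymp n^{2+\eta}/m,&\epsilon&=\epsilon_0&&\text{if }b<1/4.\end{aligned}$$
In both cases the bound (4) tends to zero, $\epsilon^2k\to\infty$, and
$$\epsilon k^{-b}\asymp n^{-\eta b}r_{n,m},\qquad\frac{\epsilon^4n^2}{mk}\le Cn^{-\eta}.\tag{5}$$

*Step 1: the chain.* Divide the trials deterministically into $L$ *layers*, whose sizes differ by at most one. Give each trial an independent fair sign $\sigma_s$, its *side*. A trial in layer $\ell$ occupies the vertex $v_s=(\ell,\sigma_s)$.

On the $2L$ vertices, define $\gamma(\ell,\sigma)=1+\sigma\omega/2$. Write $\mathbf 1_v$ for the indicator vector of a vertex. Define $2L-1$ *links* by
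$$y_0=\tfrac12\{\gamma(1,-)\mathbf 1_{(1,+)}-\gamma(1,+)\mathbf 1_{(1,-)}\},\qquad y_{\ell,\sigma}=\mathbf 1_{(\ell,\sigma)}-\mathbf 1_{(\ell+1,\sigma)}\quad(1\le\ell<L).$$
We say that $y_0$ has *depth* zero and $y_{\ell,\sigma}$ has depth $\ell$.

The links are supported on the edges of a path, so they are linearly independent. They are orthogonal to $\gamma$, and therefore span $\gamma^\perp$. Since $\sum_v\gamma(v)=2L$, there are constants $c_{\theta,y}$ with
$$\mathbf 1_{(L,\theta)}=\frac{\gamma(L,\theta)}{2L}\,\mathbf 1+\sum_yc_{\theta,y}\,y,\tag{6}$$
where $\mathbf 1$ is the vector of ones.

Let the type be $\zeta=(y,\xi)$, a uniform link and an independent fair sign. Set
$$\Delta_s=\xi\,y(v_s),\qquad\mu_\theta=c_1\Big\{\frac{\epsilon\,\gamma(L,\theta)}{2L}+(2L-1)\,\xi\,c_{\theta,y}\Big\},$$
with $c_1>0$ small enough that $|\mu_\theta|\le1$. Then $E\mu_+-E\mu_-=c_1\epsilon\omega/(2L)$. By (6),
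$$d_s=c_1\epsilon\,I\{s\text{ is in layer }L\text{ and }\sigma_s=\theta\}.\tag{7}$$

Let $N_v$ be the number of trials at vertex $v$, and take $\lambda_s=\gamma(v_s)/(2LN_{v_s})$. Since $N_v=\{1+o_P(1)\}m/(2L)$, condition (3) holds with probability tending to one. It remains to show that the mutual information between $\theta$ and the data tends to zero.

*Step 2: what the data reveal.* Add to $\mathcal D$ the depth of the link in every cube with at least two active observations. The enlarged $\mathcal D$ is still independent of $\theta$ and the sides. Condition on it, and assume that no cube holds more than $T$ observations. The excluded event contributes at most $\log2$ times (4) to the information.

Reveal also
$$U=\big((\sigma_s)_{s\text{ in layer }1},\ (\theta\sigma_s)_{s\text{ in layer }L}\big).$$
By Lemma A and (7), the data in cubes with at most one active observation can be generated from $U$. So can the data in cubes of depth zero.

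Consider any other cube, with depth $\ell\ge1$ and $t\ge2$ active observations. By Lemma A, only its vector $\boldsymbol\chi$ of slab indicators matters. That vector has probabilities
$$Q(\boldsymbol\chi)=2^{-t}E_{\sigma,\xi}\prod_{i=1}^t\{1+\epsilon\,\xi\chi_i\,y_{\ell,\sigma}(v_{S_i})\},$$
where $\sigma$ and $\xi$ are fair signs, and a target observation contributes the factor one.

This law involves only the trials of layers $\ell$ and $\ell+1$ that have an active observation in the cube. Call them the cube's *members*. It is unchanged when all their sides are reversed. Hence it depends only on $Z$, the members' sides up to a common reversal.

Averaging over $\xi$ removes the term linear in $\epsilon$. Thus, for small $\epsilon_0$,
$$|2^tQ(\boldsymbol\chi\mid Z)-1|\le C_T\epsilon^2\le1/2 .$$
For two distributions $P,P'$ of $Z$, the chi-squared bound on Kullback–Leibler divergence and Pinsker's inequality give
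$$\mathrm{KL}(PQ\,\|\,P'Q)\le2C_T^2\epsilon^4\|P-P'\|_1^2\le p_0\,\mathrm{KL}(P\|P'),\qquad p_0=4C_T^2\epsilon^4\le1.\tag{8}$$

*Step 3: comparison with percolation.* We use the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020), and give the argument in full.

Let $V$ consist of $U$ and the outputs of all other cubes. Given $V$, the variables $\theta\to Z\to\boldsymbol\chi$ form a Markov chain. By (8),
$$I(\theta;V,\boldsymbol\chi)\le I(\theta;V)+p_0\,I(\theta;Z\mid V).$$
The right-hand side is the information obtained by replacing $\boldsymbol\chi$ with an output that shows $Z$ with probability $p_0$ and is blank otherwise. Make this replacement in every such cube, one at a time. Equivalently, mark cubes independently with probability $p_0$, and reveal $Z$ in the marked ones.

Join two trials if they are members of a common marked cube. Suppose no path joins layer 1 to layer $L$. Reverse $\theta$, together with the sides of all trials in connected components that meet layer $L$. This preserves the prior, $U$, and every revealed $Z$. Hence $\theta$ is independent of what has been revealed.

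Averaging over $\mathcal D$ and the marks, we obtain
$$I(\theta;\text{data})\le\log2\cdot\Pr[\text{a path joins layers }1\text{ and }L]+o(1).$$

Each step of a path changes the layer by at most one. A shortest path therefore has at least $L-1$ steps. Its first $L-1$ steps use $L$ distinct trials, $L-1$ distinct marked cubes, and $2(L-1)$ distinct observations. An observation has a specified trial and cube with probability $1/(2mk)$. By a union bound and (5), the probability of a path is at most
$$m^Lk^{L-1}\Big(\frac n{2mk}\Big)^{2(L-1)}p_0^{L-1}\le m\Big(\frac{p_0n^2}{mk}\Big)^{L-1}\le n\,(Cn^{-\eta})^{L-1}\to0 .$$

By Pinsker's inequality, every test of $\theta$ errs with probability at least $1/2-o(1)$. All limits are uniform over $n^\eta\le m\le n$. The reduction and (5) complete the proof of Theorem 1. ∎

### A.4 Estimators without trial labels

Take $T>1/\eta$, $\epsilon=1/4$, and $k\asymp n^{1+\eta}$. Use the groups of Section A.2, and set
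$$\Delta_s=\xi\{I(s\in G_+)-u-\omega/3\}$$
under both values of $\theta$. Condition (3) holds as before.

Without labels, the trial data are those of a single trial with $\Delta=\xi\bar\Delta$, where $\bar\Delta=-\omega/3$. Set $\mu_\theta=\theta(\epsilon\bar\Delta-\xi)/2$. Then $E\mu_\theta=\theta\epsilon\bar\Delta/2$, while
$$E[\mu_\theta(1+\epsilon\xi\bar\Delta)]=0 .$$
By Lemma A, the unlabeled data have the same law under both values of $\theta$, outside the event in (4). The reduction gives the bound $cn^{-(1+\eta)b}$, which proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

Extend each part of the sample to an infinite independent sequence, so that no step runs out of observations. Chernoff's bound shows that this changes the estimator with probability $O(n^{-2})$. For part 2, the demand in each coarse cube is $O(TM/k_{j_0})=o(n/k_{j_0})$ with this probability of failure, whereas the supply is at least $cn/k_{j_0}$. The estimates are bounded, so it suffices to analyze the extended version.

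We use two consequences of Taylor's theorem and the equivalence of norms on polynomials. Projection onto $\mathcal V_j$, under any weight bounded above and away from zero, is bounded in supremum norm. It also approximates a function of bounded $t$-Hölder norm, $t\le D$, uniformly within $Ck_j^{-t/d}$.

Let $g_w$ be the $L^2(F_w)$ projection of $g$ onto $\mathcal V_{j_1}$. In particular,
$$\|g-g_w\|_\infty\le Ck_{j_1}^{-b}.\tag{9}$$

### B.1 Error for fixed weights

**Lemma B1.** *For each fixed $w\in\mathcal W$, the estimator before truncation satisfies $E(\hat\psi_w-\int f_0g_w)^2\le C/n$.*

*Proof.* On a fine cube, write $g_w=z^\top\vartheta^*$. Let $\Omega=E[w_Szz^\top]$ for a usable observation in the cube, so that $cI\preceq\tau\Omega\preceq I$. By C1, $E[w_Sz(Y-z^\top\vartheta^*)]=0$. Therefore, for $l'\ge l$,
$$E[\vartheta_{l'}-\vartheta^*\mid\vartheta_0,\dots,\vartheta_l]=(I-\tau\Omega)^{l'-l}(\vartheta_l-\vartheta^*).$$

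Since $\tau w_S|z|^2\le1$, every vector $x$ satisfies
$$E|(I-\tau w_Szz^\top)x|^2\le|x|^2-\tau x^\top\Omega x\le(1-c)|x|^2 .$$
The residual $Y-z^\top\vartheta^*$ is bounded. Minkowski's inequality then gives $\sup_lE|\vartheta_l-\vartheta^*|^2\le C$.

The covariances of the iterates thus decay geometrically. It follows that $\bar\vartheta$ has bias $O(e^{-cN})$ and variance $O(1/N)$. The cubes are independent, so $\int f_0\hat g$ has variance at most $C/(k_{j_1}N)\le C/n$. Averaging over the target sample adds at most $Cn^{-1}E\int\hat g^2\le C/n$. ∎

Lemma B1 and (9) prove part 2.

For part 1, the function $f_0/F_w$ has bounded $\alpha$-Hölder norm. Let $u\in\mathcal V_{j_1}$ approximate it. By orthogonality,
$$\Big|\int f_0(g-g_w)\Big|=\Big|\int(f_0/F_w-u)F_w(g-g_w)\Big|\le Ck_{j_1}^{-(\alpha+\beta)/d}\le Cn^{-1/2}.$$
Together with Lemma B1, this proves part 1.

### B.2 The criterion controls the bias

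**Lemma B2.** *For every $w\in\mathcal W$,*
$$\Big|\int f_0(g-g_w)\Big|\le C\{B(w)+k_J^{-b}+n^{-1}\}.$$

*Proof.* The functions $v_w$ and $h_w$ are uniformly bounded. Call a coarse cube *bad* if $\min v_w<\kappa^{-5}/4$ on it.

By the equivalence of norms on polynomials, each bad cube contains a dyadic subcube of fixed relative size on which $v_w\le\kappa^{-5}/2$. On that subcube, $h_w\ge\kappa^{-4}/2$. For large $n$, the indicator of the union of these subcubes belongs to $\mathcal V_{j_1}$. Integrating $h_w$ against it shows that the bad cubes have total volume at most $C\|\Pi_{j_1}h_w\|_{L^2}$.

Define $u\in\mathcal V_{j_1}$ to be zero on bad cubes. On each remaining fine cube, let $u$ be the Taylor polynomial of degree $D$ of $1/v_w$. Then $u$ is bounded, and outside the bad cubes
$$|1-uv_w|\le C(k_{j_0}/k_{j_1})^{(D+1)/d}\le C/n .$$

Put $\Gamma=u(g-g_w)$. Orthogonality gives $\int F_w\Gamma=0$, and hence
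$$\int f_0(g-g_w)=\int f_0(1-uv_w)(g-g_w)-\int h_w\Gamma .$$
By (9), the first term is at most $C\{n^{-1}+k_{j_1}^{-b}\|\Pi_{j_1}h_w\|_{L^2}\}$ in absolute value.

On each fine cube, rescaled to unit size, $\Gamma$ has $\beta$-Hölder norm at most $Ck_{j_1}^{-b}$. This holds for $g-g_w$ by Taylor's theorem and (9), and is preserved on multiplying by the bounded polynomial $u$. Consequently $\|\Gamma\|_\infty\le Ck_{j_1}^{-b}$, and $\|\Gamma-\Pi_j\Gamma\|_\infty\le Ck_j^{-b}$ for $j\ge j_1$.

Finally, write
$$\int h_w\Gamma=\langle\Pi_{j_1}h_w,\Gamma\rangle+\sum_{j=j_1+1}^J\langle\Pi_jh_w,(\Pi_j-\Pi_{j-1})\Gamma\rangle+\langle h_w,\Gamma-\Pi_J\Gamma\rangle,$$
and apply the Cauchy–Schwarz inequality to each term. ∎

### B.3 Uniform estimation of the criterion

**Lemma B3.** *With probability $1-O(n^{-2})$,*
$$\sup_{w\in\mathcal W}|\hat B(w)-B(w)|\le C\{n^{(3+b)\eta}r_{n,m}+n^{-1}\}.$$

*Proof.* On a coarse cube, let $\Omega$ be the mean of $zz^\top$ under the target law restricted to that cube. Each factor in the definition of $W_i$ is a contraction. Thus $\|W_i\|\le CT$, and its mean is $\Omega^{-1}\{I-(I-\tau\Omega)^{T+1}\}$. Replacing this mean by $\Omega^{-1}$ would make $\hat h_w$ exactly unbiased for $h_w$. Therefore
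$$\sup_{w\in\mathcal W}\|E\hat h_w-h_w\|_\infty\le Ce^{-cT}\le C/n.\tag{10}$$

Fix $j_1\le j\le J$. For a usable observation, put $\beta_i=\Pi_j\nu_i$ and $Z_i=\sqrt m\,\beta_i\mathbf 1_{S_i}^\top$, a linear map from $\mathbb R^m$ to $\mathcal V_j$. For other observations, set both to zero. The $Z_i$ are independent and identically distributed.

Let $H=EZ_i$, and write the two batch averages as $H+\Xi$ and $H+\Xi'$. With $x=w/\sqrt m$, we have $|x|\le\kappa^2$ and $(H+\Xi)x=\Pi_j\hat h_w$.

Both atoms of $\nu_i$ have bounded densities given $S_i$, and their weights are at most $CT$. Hence, for all $u\in\mathcal V_j$ and all trials $s$,
$$|\beta_i|^2\le CT^2k_j,\qquad E[I(S_i=s)\langle\beta_i,u\rangle^2]\le CT^2\|u\|_{L^2}^2/m.\tag{11}$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) has the following consequence. Let $A_i$ be independent and identically distributed matrices whose dimensions are $O(n^2)$. Suppose $\|A_i\|\le\Lambda$ and $\max(\|EA_iA_i^\top\|,\|EA_i^\top A_i\|)\le v$. Then, with probability at least $1-n^{-3}$,
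$$\Big\|M^{-1}\sum_{i=1}^M(A_i-EA_i)\Big\|\le C\Big(\sqrt{\frac{v\log n}M}+\frac{\Lambda\log n}M\Big).$$

We apply this to $A_i=GZ_i$ for a fixed linear map $G$. By (11), $\|EA_iA_i^\top\|\le CT^2m\|G\|^2$. The matrix $EA_i^\top A_i$ is diagonal, with entries at most $CT^2\|G\|_F^2$. We may therefore take
$$v=CT^2\max(m,\operatorname{rank}G)\|G\|^2 .$$

Below, $\lesssim$ hides constants and powers of $\log n$. Put $t_j=\sqrt{mk_j}/n$. Our choice of levels gives $t_j\le C$ and $m/n\le Cn^{\eta/2}t_j$.

First, take $G=P$, the projection onto the range of $H$, which has rank at most $m$. With $\Lambda=CT\sqrt{mk_j}$,
$$\|P\Xi\|+\|P\Xi'\|\lesssim\sqrt{m/n}+t_j\lesssim n^{\eta/4}t_j^{1/2}.$$

Second, take $G=I$. With the same $\Lambda$, and using $m\le n$, we get $\|\Xi\|\lesssim\sqrt{(m+k_j)/n}$.

Third, condition on the first batch and take $G=\Xi^\top$, which has rank at most $m$. Except with probability $O(n^{-3})$, each coarse cube holds a fraction at most $C/k_{j_0}$ of the first batch. The same bound holds in expectation. Vectors $\beta_i$ from different coarse cubes are orthogonal. By (11), every possible vector $\beta'$ of the second batch therefore satisfies
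$$|\Xi^\top\beta'|\le C\sqrt m\,T^2k_j/k_{j_0}.$$
We may take $\Lambda=CT^2mk_j/k_{j_0}$, which gives
$$\|\Xi^\top\Xi'\|\lesssim\frac{\sqrt{m(m+k_j)}}n+\frac{mk_j}{nk_{j_0}}\lesssim n^{2\eta}t_j .$$

Put $\rho_j=n^{2\eta}t_j^{1/2}$. Expanding the inner product and using these bounds gives, for large $n$ and all $|x|\le\kappa^2$,
$$\big|\langle(H+\Xi)x,(H+\Xi')x\rangle-|Hx|^2\big|\le2\rho_j|Hx|+\rho_j^2 .$$
It follows that $|\langle\Pi_j\hat h_w,\Pi_j\hat h'_w\rangle|^{1/2}$ is within $3\rho_j$ of $|Hx|$. By (10), $|Hx|$ is within $C/n$ of $\|\Pi_jh_w\|_{L^2}$.

There are $O(\log n)$ levels, so these bounds hold simultaneously with probability $1-O(n^{-2})$. Finally,
$$\sum_{j=j_1}^Jk_j^{-b}\rho_j\le C(\log n)\,n^{2\eta}m^{1/4}n^{-1/2}\max\big(k_{j_1}^{1/4-b},k_J^{1/4-b}\big)\le Cn^{(3+b)\eta}r_{n,m}.\qquad∎$$

### B.4 Completion of the proof

By C4, $\|h_{w^*}\|_\infty\le Ck_{j_0}^{-\alpha/d}$. Hence
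$$B(w^*)\le Cn^{-(1-2\eta)(\alpha+\beta)/d}\le Cn^{-1/2}.$$
Because $\hat w$ minimizes $\hat B$,
$$B(\hat w)\le B(w^*)+2\sup_{w\in\mathcal W}|\hat B(w)-B(w)| .$$
Also, $k_J^{-b}\le C(m/n^2)^b\le Cr_{n,m}$. Lemmas B2 and B3 now give, with probability $1-O(n^{-2})$,
$$\Big|\psi-\int f_0g_{\hat w}\Big|\le C\{n^{-1/2}+n^{(3+b)\eta}r_{n,m}\}.$$
On the exceptional event, this difference is bounded by (9). The weights $\hat w$ are independent of parts 3 and 4 of the sample, so Lemma B1 applies conditionally on them. Truncation can only reduce the error. This proves part 3. ∎
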